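# A Short Proof of the Convergence Bound for MoE Training under Sparse Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper *Rethinking Convergence in MoE Training: The Role of Routing Sparsity* bounds the average squared gradient norm of stochastic gradient descent (SGD) on a multi-layer Mixture-of-Experts (MoE) model with top-$K$ routing. This note gives a shorter, self-contained proof. As in that paper, we assume smoothness for fixed routes, a loss that is Lipschitz in the layer outputs, bounded expert outputs, a second-moment bound on the gradients, and a cumulative bound on the gate probabilities. The proof compares consecutive routes through their overlap and treats all parameter blocks in one calculation. It recovers the original constants on the whole original range of learning rates. It also removes two of the four learning-rate conditions and gives a sharper bound that needs no load-balance assumption.

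## 1. Introduction

A sparse MoE layer sends each token to $K$ of its $M$ experts (Shazeer et al., 2017). This creates two obstacles to the usual analysis of SGD. The loss jumps when a token changes experts, and each expert averages its gradient over a random number of tokens.

The main theorem of (RC, 2026), numbered Theorem 2 there, addresses both obstacles. It bounds the average squared gradient norm by an initialization term, a variance term, and a routing term. Its proof compares the sparse model with a dense one, and then analyzes the expert and non-expert parameters separately.

Both of these steps can be avoided. Under the assumptions listed in the abstract and stated precisely in Section 4.2, the contributions are as follows.

- We bound the loss jump by one inequality on the overlap of two routes. No dense model is used.
- We prove the main theorem of (RC, 2026) with one calculation for a generic parameter block and one telescoping sum. Only Taylor's theorem and elementary probability are used.
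- The proof covers experts that receive no tokens. It also shows that the two gradient-dependent learning-rate conditions, and the factor $1+M/K$ in the resulting rate, are unnecessary for this stationarity criterion.

## 2. Related Works

The closest work is (RC, 2026), which contains the only earlier proof of the bound that we know. The model, the assumptions, and the constants $L_1,L_2$ come from that paper. So do two ideas retained here: freezing the routes during an update, and changing a route one layer at a time.

Other recent studies address neighboring questions. (Fu et al., 2026) relates an expert's convergence rate to its execution frequency, for a frozen router and strongly convex expert risks. (Xie et al., 2026) analyzes zeroth-order MoE fine-tuning under a bound on the accumulated effect of expert reselection. In federated learning, (Ding et al., 2022) rescales each parameter's update by the inverse of the fraction of clients that use it, which is close to the block viewpoint below.

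The tools are classical. The descent-and-telescoping scheme follows (Ghadimi & Lan, 2013). Bounding total variation by shared mass is the standard coupling argument (Levin & Peres, 2017, Chapter 4). For a binomial variable $X$, the comparison of $1/X$ with $1/(X+1)$ appears in (Györfi et al., 2002, Lemma 4.1). We prove and use a slightly sharper comparison.

## 3. Problem Formulation

### 3.1. Forward Computation of MoE

There are $D$ tokens and $N$ successive MoE layers, each with $M$ experts. The set of all experts is $\mathcal E=\{1,\dots,N\}\times\{1,\dots,M\}$. The parameter vector $w$ consists of blocks $w_b$, $b\in\{0\}\cup\mathcal E$. Block $0$ holds all non-expert parameters, including the gates.

A *route* $A=(A_1,\dots,A_N)$ selects $K$ experts in each layer. We also regard it as a subset of $\mathcal E$ of size $NK$. Given the input to a layer, let $\pi$ be the softmax of its $M$ gate scores, and let $y_1,\dots,y_M$ be its expert outputs. When the set $S$ is selected, the layer returns

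$$
\sum_{m=1}^M \pi_S[m]\,y_m,\qquad\text{where}\quad \pi_S[m]=\frac{\pi[m]\,\mathbf 1\{m\in S\}}{\pi(S)},\quad \pi(S)=\sum_{m\in S}\pi[m].
$$

Let $f_i(w,A)$ be the loss of token $i$ when the route $A$ is imposed. It does not depend on the parameters of experts outside $A$. Let $A_i(w)$ be the top-$K$ route, with ties broken by a fixed rule. The objective and its gradient are

$$
F(w)=\frac1D\sum_{i=1}^D f_i(w,A_i(w)),\qquad 
\nabla F(w)=\frac1D\sum_{i=1}^D\nabla_w f_i(w,A)\Big|_{A=A_i(w)} .
$$

Thus derivatives are taken with the route held fixed, as in backpropagation. We fix an initial point $w^0$ and assume $\Delta=F(w^0)-\inf F<\infty$.

### 3.2. SGD for MoE

At iteration $t$, a batch of $B$ tokens is drawn independently and uniformly from the dataset. Write $A_i^t=A_i(w^t)$. We say that token $i$ *uses* block $b$ if $b=0$ or $b\in A_i^t$. For each block, define:

- $p_b^t$, the fraction of dataset tokens that use $b$;
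- $g_b^t$, the average of $\nabla_{w_b}f_i(w^t,A_i^t)$ over those tokens;
- $X_b^t$, the number of batch draws that use $b$;
- $h_b^t$, the average of $\nabla_{w_b}f_i(w^t,A_i^t)$ over those draws.

Empty averages are zero. With learning rate $\eta>0$, the update of (RC, 2026) and the gradient take the form

$$
w_b^{t+1}=w_b^t-\eta h_b^t,\qquad \nabla_{w_b}F(w^t)=p_b^t\,g_b^t. \tag{1}
$$

## 4. Convergence Analysis

### 4.1. Motivations

Two observations shorten the argument. First, renormalization only increases the weights of selected experts. The old and new routing weights therefore share all the softmax mass on their common experts.

Second, the non-expert block behaves as an expert with $p_b=1$. Each block affects a fraction $p_b$ of the data and is updated with probability at least $p_b$. Up to noise, its expected descent is therefore at least $\frac\eta2 p_b^2\|g_b\|^2$. By (1), these quantities sum to $\frac\eta2\|\nabla F\|^2$, so the blocks never need to be separated.

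Table 1 compares the proofs. The one ingredient added here is a short binomial estimate for the random, possibly empty, expert batches.

**Table 1.** Comparison of the two proofs. Equation numbers in the middle column refer to (RC, 2026).

| Step | (RC, 2026), Appendices A–C | This note |
|---|---|---|
| Route change | Two comparisons with a dense model and an entrywise softmax calculation, (28)–(38) | One overlap inequality |
| Smoothness | Blockwise expansion, (41)–(48) | The same estimate, as one quadratic form |
| Stochastic step | Six terms, with experts and non-experts treated separately, (49)–(61) | One generic block |
| Learning rate | Four conditions, two involving gradient norms | Only the other two |
| Summation | Two recursions, summed separately and recombined | One recursion |
| Load bounds | Used to derive the recursions | Used only to recover the original form |

### 4.2. Convergence Rate under Sparse Routing

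Fix a horizon $T\ge1$. Conditions on the iterates are understood to hold almost surely.

**Assumption 1.** If routes $A,A'$ differ only in layer $n$, then $|f_i(w,A)-f_i(w,A')|$ is at most $\xi$ times the distance between the two outputs of layer $n$. At the layer inputs arising in the forward passes at $w^1,\dots,w^T$, every expert output has norm at most $\xi'$. Set $\Xi=\xi\xi'$.

**Assumption 2.** Each $f_i(\cdot,A)$ is twice continuously differentiable. Its Hessian blocks satisfy $\|H_{00}\|\le l_1$, $\|H_{e0}\|\le l_2$, and $\|H_{ee'}\|\le l_3$ for all $e,e'\in\mathcal E$. Set

$$
L_1=l_1+l_2,\qquad L_2=l_2+l_3,\qquad \Lambda_0=L_1,\qquad \Lambda_e=L_2NK\quad(e\in\mathcal E).
$$

**Assumption 3.** There are constants $\beta_b,\sigma_b$ such that the average of $\|\nabla_{w_b}f_i(w^t,A_i^t)\|^2$ over the dataset tokens using $b$ is at most $\beta_b\|g_b^t\|^2+\sigma_b^2$.

**Assumption 4.** There are numbers $\delta^1,\dots,\delta^T\ge0$, possibly random, that satisfy $\sum_{t=1}^T\mathbb E\,\delta^t\le\tilde\delta$ and have the following property. Whenever $A_{i,n}^t\ne A_{i,n}^{t-1}$, the layer-$n$ softmax in the forward pass of token $i$ at $w^t$ satisfies

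$$
\pi[m]\le\delta^t/M\qquad\text{for all } m\notin A_{i,n}^t\cap A_{i,n}^{t-1}.
$$

**Remark 1.** Assumptions 1–3 are Assumptions 2, 3, and 5 of (RC, 2026), together with the output bound from its Theorem 1. Both proofs apply that output bound up to the final iterate. The nonconvexity assumption of that paper is not needed, and its unbiasedness assumption follows from uniform sampling.

Assumption 4 weakens the hypothesis of its Corollary 1, where $\pi[m]\le\delta^t/M$ is stated with no restriction on $m$. Taken literally, that hypothesis forces $\delta^t\ge1$, which conflicts with the summability of $\delta^t$ required in its main theorem. We make no use of this conflict. Our version covers the unrestricted inequality over any finite horizon. It also allows $\delta^t=0$ at iterations where no route changes, with $\delta^t=M$ at the others.

We first bound the cost of refreshing the routes after an update.

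**Theorem 1.** *Under Assumptions 1 and 4, for $0\le t<T$,*

$$
F(w^{t+1})\le\frac1D\sum_{i=1}^D f_i(w^{t+1},A_i^t)+4N\Xi\,\delta^{t+1}\Big(1-\frac KM\Big). \tag{2}
$$

*Proof.* See Appendix A.

**Theorem 2.** *Suppose that Assumptions 1–4 hold and that, for every block $b$ and every $t<T$,*

$$
\eta\Lambda_b\,(X_b^t-1+\beta_b)\le X_b^t\qquad\text{whenever } X_b^t\ge1. \tag{3}
$$

*Let $\bar p_b=\frac1T\sum_{t<T}\mathbb E\,p_b^t$. Then*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(w^t)\|^2
\le\frac{2\Delta}{\eta T}
+\frac\eta B\sum_{b\in\{0\}\cup\mathcal E}(2-\bar p_b)\Lambda_b\sigma_b^2
+\frac{8N\Xi\tilde\delta}{\eta T}\Big(1-\frac KM\Big). \tag{4}
$$

*In particular, suppose also that $\mathbb E\,p_e^t\in[\tilde\mu_1,\tilde\mu_2]$ and $\mathbb E[X_e^t/B]\in[\mu_1,\mu_2]$ for all $e\in\mathcal E$ and $t<T$, where $\tilde\mu_1,\mu_1>0$. Then*

$$
\begin{aligned}
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(w^t)\|^2
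\le{}&\frac{2\Delta}{\eta T}\Big(1+\frac1{\tilde\mu_1}\Big)
+\frac{\eta L_1\sigma_0^2}{B}
+\sum_{e\in\mathcal E}\frac{\tilde\mu_2\,\eta L_2NK\sigma_e^2}{\tilde\mu_1\mu_1B}\\
&+\frac{8N\Xi\tilde\delta}{\eta T}\Big(1-\frac KM\Big)\Big(1+\frac1{\tilde\mu_1}\Big).
\end{aligned} \tag{5}
$$

*Proof.* See Appendix B.

**Remark 2.** Inequality (5) is exactly inequality (23) of (RC, 2026), where $\sigma_0$ is written $\sigma$. Since $X_0^t=B$, our condition (3) follows from the first and third entries of the minimum in its condition (22). Theorem 2 therefore contains the original theorem. The deterministic requirement $\eta\Lambda_b\max\{1,\beta_b\}\le1$ for all $b$ also implies (3).

The original update is undefined when $X_e^t=0$, and the original learning-rate condition then fails. For $K<M$, some expert has an empty batch with positive probability. Theorem 2 includes this event, leaving that expert unchanged.

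**Corollary 1.** *Suppose that Assumptions 1–4 hold and that $\eta=\eta_0/\sqrt T$ satisfies (3). Then the left side of (4) is at most $C/\sqrt T$, where*

$$
C=\frac{2\Delta+8N\Xi\tilde\delta\,(1-K/M)}{\eta_0}+\frac{\eta_0}{B}\Big(L_1\sigma_0^2+2L_2NK\sum_{e\in\mathcal E}\sigma_e^2\Big).
$$

*Proof.* Substitute into (4), using $\bar p_0=1$ and $\bar p_e\ge0$. ∎

**Remark 3.** If $\tilde\delta$ is independent of $T$, the rate is $O(1/\sqrt T)$. This independence is a hypothesis here, as it is in (RC, 2026). Since $K\le M$, Corollary 1 implies Corollary 2 of that paper, without its factor $1+M/K$ or its balanced-load assumption.

A factor of order $M/K$ does appear if one measures the conditional gradients $g_b^t$ instead of $\nabla F$. Keeping the exact value of $\Pr(X\ge1)$ in Appendix B shows that the right side of (4) also bounds

$$
\frac1T\sum_{t<T}\mathbb E\sum_b p_b^t\big(1-(1-p_b^t)^B\big)\|g_b^t\|^2 .
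$$

If always $p_b^t\ge cK/M\ge1/B$, then each weight in this sum is at least $cK/(2M)$.

### 4.3. Convergence under a Computational Budget

**Corollary 2.** *Suppose that each token costs $r_0$ FLOPs and that the total budget is $R=TBr_0$. Under the hypotheses of Corollary 1, the left side of (4) is at most $C\sqrt{Br_0/R}$.*

*Proof.* Put $T=R/(Br_0)$ in Corollary 1. ∎

**Remark 4.** This implies the budget bound in Corollary 3 of (RC, 2026). Both results are upper bounds, so neither determines which $K$ actually trains fastest.

## 5. Conclusion

The convergence bound of (RC, 2026) follows from an overlap inequality and a single block descent estimate. Under Assumptions 1–4 and the learning-rate condition (3), the same proof gives a sharper bound that allows unbalanced loads and empty expert batches. Deriving a horizon-independent $\tilde\delta$ from the training dynamics is a separate problem, which this note does not address.

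## A. Proof of Theorem 1

Fix a token $i$ and the parameters $w^{t+1}$. Change $A_i^t$ into $A_i^{t+1}$ one layer at a time, from first to last. When a layer is changed, all earlier layers already follow the new route. Its input is therefore that of the true forward pass at $w^{t+1}$, where Assumptions 1 and 4 apply.

Suppose the layer changes from $S$ to $S'\ne S$. Let $u$ equal $\pi$ on $S\cap S'$ and zero elsewhere. Both $\pi_S-u$ and $\pi_{S'}-u$ are nonnegative vectors of total mass $1-\pi(S\cap S')$. At most $2(M-K)$ experts lie outside $S\cap S'$, so

$$
\|\pi_S-\pi_{S'}\|_1\le2\big(1-\pi(S\cap S')\big)\le4\delta^{t+1}\Big(1-\frac KM\Big).
$$

By Assumption 1, the loss changes by at most $\Xi$ times this amount. Summing over the $N$ layers and averaging over $i$ gives (2). ∎

## B. Proof of Theorem 2

Condition on the batches before iteration $t$, and drop the superscript $t$ from $p_b,g_b,X_b,h_b$.

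**Fixed routes.** For a route $A$ and a vector $v$, put $a=\|v_0\|$ and $s=\sum_{e\in A}\|v_e\|$. Assumption 2, the inequality $2as\le a^2+s^2$, and Cauchy–Schwarz give

$$
v^\top\nabla^2f_i(w,A)\,v\le l_1a^2+2l_2as+l_3s^2\le L_1a^2+L_2s^2\le\sum_{b\in\{0\}\cup A}\Lambda_b\|v_b\|^2 .
$$

Apply Taylor's theorem to $f_i(\cdot,A_i^t)$ with $v_b=-\eta h_b$, and average over $i$. Since a fraction $p_b$ of the tokens use block $b$,

$$
\frac1D\sum_i f_i(w^{t+1},A_i^t)\le F(w^t)+\sum_bp_bY_b,\qquad 
Y_b=-\eta\langle g_b,h_b\rangle+\frac{\eta^2\Lambda_b}{2}\|h_b\|^2 . \tag{6}
$$

**One block.** Fix a block with $p_b>0$ and drop its subscript. Then $X\sim\mathrm{Bin}(B,p)$, and $Y=0$ when $X=0$. Given $X=x\ge1$, the vector $h$ is an average of $x$ independent gradients, each with mean $g$ and second moment at most $\beta\|g\|^2+\sigma^2$. Hence, by (3),

$$
\mathbb E[Y\mid X=x]\le-\eta\|g\|^2+\frac{\eta^2\Lambda}{2}\cdot\frac{(x-1+\beta)\|g\|^2+\sigma^2}{x}
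\le-\frac\eta2\|g\|^2+\frac{\eta^2\Lambda\sigma^2}{2x}. \tag{7}
$$

For $1\le x\le B$, the inequality $(x-1)(B-x)\ge0$ rearranges to $\frac Bx\le\frac{2(B+1)}{x+1}-1$. The right side is also positive at $x=0$. Using $\frac{B+1}{x+1}\binom Bx=\binom{B+1}{x+1}$, we obtain

$$
\mathbb E\Big[\frac BX;\,X\ge1\Big]\le2\,\mathbb E\Big[\frac{B+1}{X+1}\Big]-1=\frac{2\big(1-(1-p)^{B+1}\big)}{p}-1\le\frac{2-p}{p}.
$$

Average (7) over $X$, using this estimate and $\Pr(X\ge1)\ge p$. The result is

$$
p\,\mathbb E\,Y\le-\frac\eta2\|pg\|^2+\frac{\eta^2}{2B}(2-p)\Lambda\sigma^2, \tag{8}
$$

which also holds trivially when $p=0$.

**Summation.** By (1), $\sum_b\|p_bg_b\|^2=\|\nabla F(w^t)\|^2$. Combining (2), (6), and (8), and taking total expectations, gives

$$
\frac\eta2\,\mathbb E\|\nabla F(w^t)\|^2\le\mathbb E\big[F(w^t)-F(w^{t+1})\big]
+\frac{\eta^2}{2B}\sum_b(2-\mathbb E\,p_b^t)\Lambda_b\sigma_b^2
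+4N\Xi\Big(1-\frac KM\Big)\mathbb E\,\delta^{t+1}.
$$

Sum over $t=0,\dots,T-1$ and divide by $\eta T/2$. Since $F(w^0)-\mathbb E F(w^T)\le\Delta$, this proves (4).

For (5), note that $\bar p_0=1$. For each expert, $\mathbb E\,p_e^t=\mathbb E[X_e^t/B]\ge\mu_1$, so

$$
2-\bar p_e\le2-\mu_1\le\frac1{\mu_1}\le\frac{\tilde\mu_2}{\tilde\mu_1\mu_1}.
$$

Since also $1\le1+1/\tilde\mu_1$, each term on the right side of (4) is at most the corresponding term of (5). ∎
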